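# Metrically Well-Set Problems and Cubic Inequalities: The Sharp Weight at Infinity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a real polynomial of degree at most three and $P$ a polyhedron, possibly unbounded. Approximate solutions of $f(x)\le 0$, $x\in P$, may stay away from the solution set $S$. The extent of this failure of metric well-setness is determined. The estimate $f^+(x)\ge\kappa\min(1,d(x,S))^\alpha(1+|x|)^{-\beta}$ on $P$, with $\kappa>0$ depending on the data, holds for all such $f$ and $P$ in all dimensions if and only if $\beta\ge1$, $\alpha+3\beta\ge7$, and $\alpha\ge7/2$. In particular, a sequence in $P$ whose residuals are $o(1/(1+|x|))$ approaches $S$, and no smaller power of $1+|x|$ has this property in all dimensions.

**Key Words.** Well-posedness, Error bounds, Cubic polynomials, Hörmander–Łojasiewicz inequality.

**AMS Classification.** 90C31, 90C23, 14P10.

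## 1. Introduction

Bednarczuk and Penot [4] call a minimization problem *metrically well-set*, or *M-well-set*, when the distance from each minimizing sequence to the solution set tends to zero. The notion is designed for noncompact solution sets, and their first illustrations are linear and quadratic programs. This paper determines how much of it survives in degree three.

Let $P\subset\mathbb R^n$ be a nonempty polyhedron, let $f$ be a polynomial, and let $T(r)=\{x\in P: f(x)\le r\}$. When nonempty, $T(r)$ is the solution set of the truncated problem

$$(\mathrm P_r)\qquad \text{minimize } \max(f(x),r)\qquad\text{for } x\in P.$$

These are the truncations used in Theorem 3.1 of [4] to compare well-setness with Hadamard's notion. The problem $(\mathrm P_r)$ is M-well-set exactly when $T$ is upper Hausdorff continuous (u.h.c.) at $r$. This always holds in degree at most two (Remark 5.2). It fails for

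$$f(t,y,z)=zy^2-2ty+1=(ty-1)^2+(z-t^2)y^2$$

on $\mathbb R^3$. Indeed, for large $\tau$ the point $(\tau,1/\tau,\tau^2+4\tau)$ is at distance at least $1$ from $T(0)$, while $f$ takes the value $4/\tau$ there.

One may ask how fast the residual can decay along such a sequence. We show that for a cubic it cannot be $o(1/|x|)$, whatever the number of variables. On the other hand, for each $\beta<1$ it is $o(|x|^{-\beta})$ in suitable examples. More completely, we find all exponents for which

$$(f(x)-r)^+\ge\kappa\,\frac{\min(1,d(x,T(r)))^\alpha}{(1+|x|)^\beta}\qquad (x\in P)\tag{1.1}$$

holds, with some $\kappa=\kappa(f,P,r)>0$, for all cubics and polyhedra in all dimensions. They form an unbounded polygon with vertices $(4,1)$ and $(7/2,7/6)$. The best exponents in a fixed dimension are not determined here.

Estimates of type (1.1), with unspecified exponents, go back to Hörmander [10]; see [15] for systems of inequalities. Hoffman [9] treated affine data, and Luo and Sturm [16] obtained the order two for one quadratic function on a polytope. The explicit exponents known to us for general polynomials, whether local [3], [12], [14] or global [13], grow exponentially with $n$ even in degree three. The weight can be removed under nondegeneracy conditions at infinity [7], [8]; no such condition is imposed here. Cubics are known to be exceptional in other respects. They attain finite infima on polyhedra [2], [11], and their second-order stationary points form a spectrahedron [1]. Our proofs rest on a study of sequences, possibly unbounded, which are only approximately second-order stationary.

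Section 2 states the characterization and gives the examples proving necessity. The two vertices are obtained in Sections 3 and 4. Section 5 deals with perturbations and with other degrees. The only error bound we borrow is Hoffman's, in the following form: if two polyhedra $P$ and $W$ meet, there is $C>0$ with $d(b,P\cap W)\le C\,d(b,W)$ for all $b\in P$.

## 2. Admissible Exponents and Their Characterization

A *cubic* means a real polynomial of degree at most three. Norms are Euclidean. Subtracting a constant from $f$, we take $r=0$ and set

$$S=\{x\in P:f(x)\le0\},\qquad \delta(x)=\min(1,d(x,S)),$$

with $\delta=1$ if $S$ is empty.

**Definition 2.1.** A pair $(\alpha,\beta)$ with $\alpha>0$ and $\beta\ge0$ is *admissible* if for every $n$, every cubic $f$ on $\mathbb R^n$, and every nonempty polyhedron $P\subset\mathbb R^n$ there is $\kappa>0$ such that

$$f^+(x)\ge\kappa\,\delta(x)^\alpha(1+|x|)^{-\beta}\qquad\text{for all }x\in P.\tag{2.1}$$

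**Theorem 2.2.** *The pair $(\alpha,\beta)$ is admissible if and only if*

$$\beta\ge1,\qquad \alpha+3\beta\ge7,\qquad \alpha\ge7/2.$$

*These conditions remain necessary if only $P=\mathbb R^n$ is allowed.*

The same characterization holds for equations, with $|f|$ in place of $f^+$ and $P\cap f^{-1}(0)$ in place of $S$. Indeed, when $x\in P$ and $f(x)>0$ the distances from $x$ to these two sets coincide, by the intermediate value theorem, and one can also apply the theorem to $-f$.

The examples at infinity share a building block. It adapts the usual tower of $2\times2$ blocks representing dyadic powers (see [5]), with weights chosen so that all but one of the first derivatives cancel.

Fix $a\in\{2,3\}$ and $m\ge1$, and put $\eta=2^{-m}$. In the variables $t_0,\dots,t_m,u_1,\dots,u_m,y,z$ consider the cubic

$$Q=zy^2+a\sum_{i=1}^m2^{i-1}(t_{i-1}u_i^2-2t_iu_iy).$$

When all $t_i$ are positive, set

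$$g(t)=t_0^a+a\sum_{i=1}^m2^{i-1}\frac{t_i^2}{t_{i-1}}.$$

Completing the squares in the $u_i$ gives

$$Q\ge t_0^ay^2+(z-g(t))y^2,\quad\text{with equality if } u_i=t_iy/t_{i-1}\text{ for all } i.\tag{2.2}$$

**Lemma 2.3.** *For $\tau\ge1$ let $\bar t_i=\tau^{a-(a-1)2^{-i}}$, $0\le i\le m$. There is $C_0$, independent of $\tau$, such that for $|t-\bar t|\le\sigma\le\tau/2$,*

$$|g(t)-g(\bar t)|\le C_0(\tau^{(a-1)\eta}\sigma+\tau^{a-2}\sigma^2).$$

*Proof.* We have $\bar t_0=\tau$ and $\bar t_i^2/\bar t_{i-1}=\tau^a$. Hence, at $\bar t$,

$$t_0\,\partial_0g=(a-a)\tau^a=0,\qquad t_i\,\partial_ig=a(2\cdot2^{i-1}-2^i)\tau^a=0\quad(0<i<m),$$

and $\partial_mg=a2^m\tau^{(a-1)\eta}$. On the ball considered, each $t_i$ is within a factor two of $\bar t_i\ge\tau$. So each term of $g$ is $O(\tau^a)$ there, and its second derivatives are $O(\tau^{a-2})$. Taylor's formula gives the result. □

In the next three examples $P$ is the whole space and $\tau\to+\infty$. In the first two, $C$ is a large constant and the point $\bar x$ has coordinates $\bar t_i$ as above and $\bar u_i=\bar t_i\bar y/\bar t_{i-1}$.

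**Example 2.4.** Take $a=2$ and $f=Q-2t_0y+1$ on $\mathbb R^{2m+3}$. By (2.2),

$$f\ge(t_0y-1)^2+(z-g(t))y^2.$$

Thus $f>0$ wherever all $t_i>0$ and $z>g(t)$. Let

$$\bar y=1/\tau,\qquad \bar z=g(\bar t)+C\tau^{2\eta}.$$

Lemma 2.3 with $\sigma=\tau^\eta$ shows that $z>g(t)$ on the ball of radius $\tau^\eta$ about $\bar x$. Therefore

$$d(\bar x,S)\ge\tau^\eta,\qquad f(\bar x)=C\tau^{2\eta-2},$$

and $|\bar x|$ is of order $\tau^2$. For $\beta<1-\eta$ we get $(1+|\bar x|)^\beta f(\bar x)\to0$, while the distance from $\bar x$ to the nonempty set $S$ tends to infinity.

**Example 2.5.** Take $a=3$, add a variable $w$, and let $f=Q-2(3t_0w-1)y+4w^3$. With $\xi=t_0w$ and $\theta=t_0^3y$, inequality (2.2) gives

$$f\ge t_0^{-3}\big[(\theta-3\xi+1)^2+(\xi-1)^2(4\xi-1)\big]+(z-g(t))y^2.$$

The bracket equals $4\xi^3$ when $y=0$. Hence $f>0$ wherever all $t_i>0$, $\xi>1/4$, and $z>g(t)$. Let

$$\bar w=1/\tau,\qquad \bar y=2/\tau^3,\qquad \bar z=g(\bar t)+C\tau^{2\eta-1}.$$

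By Lemma 2.3 with $\sigma=1/(2\tau)$, the three conditions hold on the ball of radius $\sigma$ about $\bar x$. The bracket vanishes at $\bar x$, so

$$\delta(\bar x)\ge1/(2\tau),\qquad f(\bar x)=4C\tau^{2\eta-7},$$

and $|\bar x|$ is of order $\tau^3$. Thus (2.1) forces $\alpha+3\beta\ge7-2\eta$.

**Example 2.6.** On $\mathbb R^6$ let

$$f=x_6^2-2x_1x_5x_6+3x_2x_5^2-2x_2x_4x_6+2x_3^2x_6-4x_3x_4x_5+2x_4^3.$$

Then $f(\tau^{-1}\xi_1,\dots,\tau^{-6}\xi_6)=\tau^{-12}f(\xi)$. At $(1,\dots,1)$ the value of $f$ is $0$ and its gradient is $(-2,1,0,0,0,0)$. Its Hessian there in the last three variables is

$$\begin{pmatrix}12&-4&-2\\-4&6&-2\\-2&-2&2\end{pmatrix},$$

which is positive definite, the leading minors being $12,56,8$.

For $(\xi_1,\dots,\xi_4)=(1,1,1,1)+h$ with $h$ small, $f$ is a strictly convex quadratic function of $(\xi_5,\xi_6)\in\mathbb R^2$. Its minimum $\varphi(h)$ is smooth, with $\varphi(0)=0$, $\nabla\varphi(0)=(-2,1,0,0)$, and $\partial_4^2\varphi(0)>0$. Taylor's formula gives, for small $h$,

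$$\varphi(h)\ge-2h_1+h_2-C_1(h_1^2+h_2^2+h_3^2).$$

Let $\bar x=(\tau^{-1}-\tau^{-3},\tau^{-2},\dots,\tau^{-6})$, so that $f(\bar x)=2\tau^{-14}$. If $|x-\bar x|\le\gamma\tau^{-4}$ and $h_i=\tau^ix_i-1$, then

$$h_1=-\tau^{-2}+O(\tau^{-3}),\qquad |h_2|\le\gamma\tau^{-2},\qquad |h_3|\le\gamma\tau^{-1},\qquad |h_4|\le\gamma.$$

For a small fixed $\gamma>0$ we obtain $f(x)\ge(2-\gamma-C_1\gamma^2-o(1))\tau^{-14}>0$. Hence $\delta(\bar x)\ge\gamma\tau^{-4}$, and (2.1) forces $4\alpha\ge14$.

Letting $m\to\infty$ in Examples 2.4 and 2.5, we obtain the necessity part of Theorem 2.2.

Admissibility is preserved when $\alpha$ or $\beta$ increases. The admissible pairs also form a convex set, as one sees by taking weighted geometric means in (2.1). It therefore remains to show that $(4,1)$ and $(7/2,7/6)$ are admissible.

## 3. Almost Stationary Sequences and the Weight at Infinity

From now on we work with sequences and usually omit their index $k$. We write $A\lesssim B$ if $A\le CB$ for large $k$, with $C$ independent of $k$ and of any variable vector $h$. We write $A\asymp B$ if $A\lesssim B\lesssim A$, and $A\ll B$ if $A/B\to0$. Subsequences are extracted freely. In particular, the ratio of any two of the finitely many positive sequences in an argument is assumed to converge in $[0,+\infty]$.

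The first lemma uses a quadratic penalty, as in the smooth variational principle [6].

**Lemma 3.1.** *Suppose that, for given $f,P,\alpha,\beta$, inequality (2.1) fails for every $\kappa>0$. Then there are a face $G$ of $P$ with direction space $L$, a sequence $b$ in $G$, and a positive sequence $\rho\to0$ with the following properties, where $R=1+|b|$ and $\varepsilon=\rho^{\alpha-2}R^{-\beta}$.*

(a) *For $h\in L$,*

$$|f(b)|\lesssim\varepsilon\rho^2,\qquad |f'(b)h|\lesssim\varepsilon\rho|h|,\qquad -f''(b)(h,h)\lesssim\varepsilon|h|^2.$$

(b) *No subsequence satisfies $d(b,W)\lesssim\rho$ with $W$ a fixed affine subspace on which $f$ vanishes.*

*Proof.* There are points $a\in P\setminus S$ with $f(a)=\rho^\alpha(1+|a|)^{-\beta}$ and $0<\rho\ll\delta(a)$. For large $k$, $f$ is positive on $\{u\in P:|u-a|\le2\rho\}$. Let $b$ minimize

$$u\mapsto f(u)+f(a)\rho^{-2}|u-a|^2$$

on this set. Then $0<f(b)\le f(a)$, $|b-a|<\rho$, and $f(a)\rho^{-2}\asymp\varepsilon$. We may assume that $b$ lies in the relative interior of a fixed face $G$. The first- and second-order optimality conditions on $G$ give (a).

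Suppose $W$ is as in (b). The polyhedron $P-W$ is closed and $d(b,W)\to0$, so $P$ meets $W$. Hoffman's bound gives $d(b,P\cap W)\lesssim\rho$. Since $P\cap W\subset S$, we get $\delta(a)\lesssim\rho$, a contradiction. □

We pass to homogeneous notation. Let $E$ be the linear span of $\{1\}\times G$, and identify $L$ with the hyperplane $\{0\}\times L$ of $E$. Let $\Phi$ be the symmetric trilinear form obtained by homogenizing $f$ to degree three. Put $x=(1,b)$ and $H=\Phi(x,\cdot,\cdot)$. Then $R\asymp|x|$, and (a) reads

$$|H(x,x)|\lesssim\varepsilon\rho^2,\qquad |H(x,h)|\lesssim\varepsilon\rho|h|,\qquad -H(h,h)\lesssim\varepsilon|h|^2\qquad(h\in L).\tag{3.1}$$

Call a sequence $x$ *$\rho$-flat* if a subsequence is within $O(\rho)$ of a fixed linear subspace $W$ with $\Phi(W,W,W)=0$. The sequence given by Lemma 3.1 is not $\rho$-flat. Indeed, since $\rho\to0$, such a $W$ would contain a vector with first coordinate $1$. Correcting the projection of $x$ on $W$ by an $O(\rho)$ multiple of this vector, we would contradict (b) for the affine subspace $\{u:(1,u)\in W\}$.

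Two tools will be used. The first is the quantity

$$N(h)=(|H(h,h)|+\varepsilon|h|^2)^{1/2}\qquad(h\in L).$$

By the last inequality of (3.1), for a large constant $C$ the quadratic form $H(h,h)+C\varepsilon|h|^2$ is positive definite on $L$ and comparable to $N(h)^2$. Hence, for $h,h'\in L$,

$$N(h+h')\lesssim N(h)+N(h'),\qquad |H(h,h')|\lesssim N(h)N(h'),\qquad N(h)^2\lesssim R|h|^2.\tag{3.2}$$

The last estimate requires $\varepsilon\lesssim R$, which holds whenever we use it.

The second tool is the familiar expansion of a sequence along successive limit directions. Any sequence $x$ in a Euclidean space has a subsequence of the form

$$x=\sum_{i=1}^q s_ie_i,\qquad s_1\gg s_2\gg\dots\gg s_q>0,\tag{3.3}$$

with fixed orthonormal vectors $e_i$. One takes $e_1=\lim x/|x|$ and $s_1=\langle x,e_1\rangle$, and repeats with $x-s_1e_1$ until the remainder vanishes.

For $x=(1,b)$ we use a variant. Fix $x^0\in\{1\}\times G$ and expand $x-x^0\in L$ as long as the remainder is unbounded. Once it is bounded, add its limit to $x^0$, call the result $c$, and continue with what is left. This gives (3.3) with one distinguished index $\nu$, for which

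$$e_\nu=c\notin L,\qquad s_\nu=1.$$

The other $e_i$ are orthonormal vectors of $L$.

In both versions a fixed linear form $\ell$ satisfies

$$\ell(e_i)\ne0\quad\Longrightarrow\quad s_i\lesssim|\ell(x)|,\tag{3.4}$$

because the first nonzero term of $\sum_j s_j\ell(e_j)$ dominates the others. In the variant, writing $c=x-(x-c)$ in (3.1) also gives

$$|H(x,c)|\lesssim\varepsilon\rho R.\tag{3.5}$$

The next result shows that $f(b)$ cannot be small through the cancellation of large terms.

**Proposition 3.2.** *Suppose $x=(1,b)$ satisfies (3.1). Let $\zeta\to0$ be a positive sequence with $\rho\lesssim\zeta$ and $\varepsilon R\lesssim\zeta^2$. Then*

$$s_is_js_l\lesssim\zeta^3\qquad\text{whenever }\Phi(e_i,e_j,e_l)\ne0.$$

*Proof.* By (3.1) and (3.5), for every $l$,

$$\Big|\sum_{i,j}\Phi(e_i,e_j,e_l)s_is_js_l\Big|=s_l|H(x,e_l)|\lesssim\varepsilon\rho R\lesssim\zeta^3.\tag{3.6}$$

Let $M$ be the largest product $s_is_js_l$ with $\Phi(e_i,e_j,e_l)\ne0$, and suppose $M\gg\zeta^3$. Call an unordered triple $\{i,j,l\}$, with repetitions allowed, *leading* if $\Phi(e_i,e_j,e_l)\ne0$ and $s_is_js_l\asymp M$. Call an index *active* if it occurs in a leading triple. By (3.6), each active index occurs in at least two distinct leading triples.

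Let $i_+$ and $i_-$ be the active indices with the largest and the smallest $s_i$. They are distinct. If $i\in\{i_+,i_-\}$, no triple $\{i,i,l\}$ is leading. Otherwise a second leading triple $\{j,j',l\}$ would satisfy $s_js_{j'}\asymp s_i^2$, and the extremality of $i$ would force $j=j'=i$. Consequently

$$s_i^2H(e_i,e_i)=o(M)\quad\text{for } i\in\{i_+,i_-\},$$

while $s_j^2|H(e_j,e_j)|\lesssim M$ for every $j$.

We claim that

$$s_l\lesssim\zeta\quad\text{if }\{i,j,l\}\text{ is leading},\ i\in\{i_+,i_-\},\text{ and } i,j\ne\nu.\tag{3.7}$$

Indeed $e_i,e_j\in L$, so (3.4) and (3.2) give

$$s_l^2\lesssim H(e_i,e_j)^2\lesssim|H(e_i,e_i)|\,|H(e_j,e_j)|+\varepsilon R=o\Big(\frac{M^2}{s_i^2s_j^2}\Big)+O(\zeta^2)=o(s_l^2)+O(\zeta^2).$$

Suppose $i_-\ne\nu$. Then $i_-$ occurs in a leading triple other than $\{i_-,\nu,\nu\}$, say $\{i_-,j,l\}$ with $j\ne\nu$. By (3.7), $s_l\lesssim\zeta$. In particular $l\ne\nu$, so we may exchange $j$ and $l$ to get $s_j\lesssim\zeta$. Since $s_{i_-}\lesssim s_l$, it follows that $M\lesssim\zeta^3$, a contradiction.

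Suppose $i_-=\nu$. Then $i_+\ne\nu$, and $i_+$ occurs in a leading triple $\{i_+,j,l\}$ with $j\ne\nu$. Now (3.7) gives $1=s_{i_-}\lesssim s_l\lesssim\zeta$, again a contradiction. □

**Corollary 3.3.** *If $x=(1,b)$ satisfies (3.1) with $\rho\to0$ and $\varepsilon R\lesssim\rho^2$, then $x$ is $\rho$-flat. In particular, $(4,1)$ is admissible.*

*Proof.* Apply Proposition 3.2 with $\zeta=\rho$. The form $\Phi$ vanishes on the span $W$ of the $e_i$ with $s_i\gg\rho$, and $d(x,W)\lesssim\rho$. If $(4,1)$ were not admissible, Lemma 3.1 would give a sequence with $\varepsilon R=\rho^2$ which is not $\rho$-flat. □

## 4. Firmness of Order 7/2 with a Weight

The second vertex requires an induction on the dimension. Let $\Phi$ be a symmetric trilinear form on any Euclidean space $E$, let $x$ be a sequence in $E$, let $\rho$ be a positive sequence, and let $H=\Phi(x,\cdot,\cdot)$. Call $x$ *$\rho$-balanced in $E$* if there is a positive sequence $\varepsilon$ such that, with $N$ defined on all of $E$,

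$$\varepsilon^2|x|\lesssim\rho^3,\qquad |H(x,x)|\lesssim\rho^3,\qquad |H(x,h)|\lesssim\rho^{3/2}N(h),\qquad -H(h,h)\lesssim\varepsilon|h|^2$$

for $h\in E$. Call a subspace $V$ *singular* if $\Phi(V,V,E)=0$.

We treat two situations together.

(I) The sequence $x$ is $\rho$-balanced in $E$ and $R:=|x|\gg\rho$. We put $L=E$ and use the orthonormal expansion (3.3). Enlarging $\varepsilon$ preserves the last three conditions above, so we take $\varepsilon=(\rho^3/R)^{1/2}$.

(II) The sequence $x=(1,b)$ satisfies (3.1) with $\varepsilon=\rho^{3/2}R^{-7/6}$, and $R\rho^3\to0$. We use the expansion with the distinguished vector $c=e_\nu$.

In both situations put $\zeta=(\varepsilon R)^{1/2}$. In (I), $\zeta=\rho^{3/4}R^{1/4}\ll R$. In (II), $\zeta=\rho^{3/4}R^{-1/12}=\rho(R\rho^3)^{-1/12}$, so that

$$\zeta\to0,\qquad\zeta^4\le\rho^3,\qquad R\zeta^3=(R\rho^3)^{3/4}\to0.\tag{4.1}$$

In both situations (3.2) and (3.4) hold, and direct substitution gives

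$$\rho\lesssim\zeta,\qquad\varepsilon\zeta^2\lesssim\rho^3,\qquad |H(x,x)|\lesssim\varepsilon\zeta^2,\qquad |H(x,h)|\lesssim\varepsilon^{1/2}\zeta N(h)\quad(h\in L).\tag{4.2}$$

The difficulty in (II) is that (3.2) cannot be applied to $c$, which is not a direction of the face.

**Lemma 4.1.** *In situation* (II), *the span of $e_1,\dots,e_\nu$ is singular.*

*Proof.* By Proposition 3.2, $\Phi$ vanishes on this span. As $E=L+\mathbb Rc$, it suffices to show that $\Phi(e_i,e_j,h)=0$ for $i,j\le\nu$ and fixed $h\in L$.

For $i<\nu$, Proposition 3.2 and (4.1) give $N(e_i)^2\lesssim\zeta^3+\varepsilon\ll1/R$. Hence $H(e_i,h)\to0$ by (3.2). By (3.4), $\Phi(e_j,e_i,h)=0$ for all $j\le\nu$.

Let $z=\sum_{i>\nu}s_ie_i$. Then $z\to0$, and Proposition 3.2 gives $N(z)^2\lesssim\zeta^3+\varepsilon\ll1/R$. By the preceding paragraph,

$$\Phi(c,c,h)=\Phi(x-z,x-z,h)=H(x,h)-2H(z,h)+\Phi(z,z,h).$$

Each term on the right tends to zero, so $\Phi(c,c,h)=0$. □

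The first step of the next proof is an approximate counterpart of the third-order condition for local minimizers in Theorem 3.1 of [1].

**Lemma 4.2.** *In situation* (I) *or* (II), *let $V$ be the span of the $e_i$ with $s_i\gg\zeta$, and let $U\subset L$ be the span of the other $e_i$. Then $V$ is singular. Moreover, there are a subspace $K\subset U$ with $\Phi(V,K,K)=0$ and a decomposition*

$$x=t+p+y,\qquad t\in V,\quad p\in K,\quad |y|\lesssim\rho,$$

*in which $p$ is $\rho$-balanced in $K$.*

*Proof.* *Step 1: $V$ is singular.* Let $V_j$ be the span of $e_1,\dots,e_j$. We argue by induction, starting from $j=0$ in (I) and from $j=\nu$ in (II). Suppose $V_j$ is singular, and write $x=t+z$ with $t\in V_j$ and $z=\sum_{i>j}s_ie_i\in L$. Expanding $\Phi(x-z,x-z,u)=0$ gives

$$\Phi(z,z,u)=2H(z,u)-H(x,u)\qquad(u\in E).$$

Taking $u=x$ and using (4.2), we get

$$N(z)^2\lesssim\varepsilon^{1/2}\zeta N(z)+\varepsilon\zeta^2+\varepsilon|z|^2.$$

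Solving this inequality and then taking $u=h\in L$, we obtain

$$N(z)\lesssim\varepsilon^{1/2}(\zeta+|z|),\qquad |\Phi(z,z,h)|\lesssim\varepsilon^{1/2}(\zeta+|z|)N(h).\tag{4.3}$$

Suppose $s_{j+1}\gg\zeta$, and let $e=e_{j+1}=\lim z/|z|$. By (3.2) and (4.3), $|\Phi(z,z,h)|\lesssim\zeta|z||h|$. Dividing by $|z|^2$ gives $\Phi(e,e,L)=0$. In (II) we have $c\in V_j$, so by (3.5)

$$|\Phi(z,z,c)|=|H(x,c)|\lesssim\zeta^2\rho\ll|z|^2.$$

Thus $\Phi(e,e,E)=0$ in both situations.

It follows that $N(e)=\varepsilon^{1/2}$, and so $|H(e,h)|\lesssim\zeta|h|$ on $L$. By (3.4), $\Phi(V_j,e,L)=0$. In (II), $\Phi(V_j,e,c)=0$ as well, because $c\in V_j$. Hence $V_{j+1}$ is singular.

The induction ends with $V$ singular and $x=t+z$, where $t\in V$, $z\in U$, and $|z|\lesssim\zeta$. By (4.2) and (4.3), for $h\in L$,

$$N(z)\lesssim\rho^{3/2},\qquad |\Phi(z,z,h)|+|H(x,h)|\lesssim\rho^{3/2}N(h).\tag{4.4}$$

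*Step 2: the subspace $K$.* Let $K$ be the set of fixed vectors $h\in U$ with $N(h)^2=O(\zeta)$. It is a subspace by (3.2). For $h,h'\in K$ we have $H(h,h')=O(\zeta)$, so $\Phi(V,K,K)=0$ by (3.4). Conversely, if $h\in U$ and $\Phi(V,h,h)=0$, then $H(h,h)=\Phi(z,h,h)=O(\zeta)$. Since $\varepsilon\lesssim\zeta$ by (4.2), we conclude that

$$K=\{h\in U:\Phi(V,h,h)=0\}.\tag{4.5}$$

Write $z=p+y$ with $p\in K$ and $y\in U\cap K^\perp$. Then $|p|\lesssim\zeta$ and

$$H(p,p)=\Phi(z,p,p)=\Phi(z,z,z)-2\Phi(z,z,y)+\Phi(z,y,y).$$

By (4.2) and (4.4),

$$N(p)^2\lesssim\rho^3+\rho^{3/2}N(y)+\zeta|y|^2,\qquad N(y)\lesssim\rho^{3/2}+N(p).$$

Therefore

$$N(p)+N(y)\lesssim\rho^{3/2}+\zeta^{1/2}|y|.\tag{4.6}$$

*Step 3: $y$ is small.* Let $v$ be one of the $e_i$ spanning $V$. Since $V$ is singular and $\Phi(v,p,p)=0$,

$$\Phi(v,y,y)=\Phi(v,z,z)-2\Phi(v,z,p)=H(x,v)-2H(v,p).$$

We claim that

$$|H(x,v)|\lesssim\rho^3/\zeta,\qquad |H(v,p)|\lesssim(\rho^{3/2}/\zeta)N(p).\tag{4.7}$$

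If $v\in L$, this follows from (3.2) and (4.4), because $N(v)=\varepsilon^{1/2}\lesssim\rho^{3/2}/\zeta$.

There remains $v=c$ in situation (II). By (3.5) and (4.1), $|H(x,c)|\lesssim\zeta^3\le\rho^3/\zeta$. Next,

$$H(c,p)=H(x,p)-H(z,p)-\sum_{i\ne\nu,\ s_i\gg\zeta}s_iH(e_i,p).$$

The first two terms are $O(\rho^{3/2}N(p))$. For fixed $h\in K$ and $h'\in U$, (3.2) gives $H(h,h')=O((\zeta R)^{1/2})$. So if $s_i\gg(\zeta R)^{1/2}$, then $\Phi(e_i,K,U)=0$ by (3.4), and $H(e_i,p)=\Phi(e_i,z,p)=0$. The other terms of the sum satisfy

$$s_i|H(e_i,p)|\lesssim(\zeta R\varepsilon)^{1/2}N(p)=\zeta^{3/2}N(p).$$

Since $\rho^{3/2}\lesssim\zeta^{3/2}\lesssim\rho^{3/2}/\zeta$ by (4.1), the claim is proved.

Put $\varepsilon'=(\rho^3/\zeta)^{1/2}$, so that $\varepsilon\lesssim\varepsilon'\lesssim\rho$ by (4.2). From (4.6) and (4.7),

$$|\Phi(v,y,y)|\lesssim\varepsilon'^2+\varepsilon'|y|.$$

If $|y|\gg\varepsilon'$ along a subsequence, a limit of $y/|y|$ is a unit vector $e\in U\cap K^\perp$ with $\Phi(V,e,e)=0$. This contradicts (4.5). Hence, using (4.6) again,

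$$|y|\lesssim\varepsilon'\lesssim\rho,\qquad N(y)\lesssim\rho^{3/2}.$$

*Step 4: $p$ is balanced.* On $K$ let $H'=\Phi(p,\cdot,\cdot)$, and define $N'$ from $H'$ and $\varepsilon'$. Clearly $\varepsilon'^2|p|\lesssim\rho^3$. For $h\in K$,

$$H(h,h)=H'(h,h)+\Phi(y,h,h)=H'(h,h)+O(\varepsilon'|h|^2).$$

Thus $-H'(h,h)\lesssim\varepsilon'|h|^2$ and $N(h)\lesssim N'(h)$.

Since $x-y=t+p$, and since $\Phi(V,V,E)$ and $\Phi(V,K,K)$ vanish, we have for $h\in K$

$$H'(p,h)=\Phi(x-y,x-y,h)=H(x,h)-2H(y,h)+\Phi(y,y,h),$$

$$H'(p,p)=\Phi(x-y,x-y,x-y)=H(x,x)-3H(x,y)+3H(y,y)-\Phi(y,y,y).$$

The first expression is $O(\rho^{3/2}N(h)+\varepsilon'^2|h|)$, hence $O(\rho^{3/2}N'(h))$. The second is $O(\rho^3)$. □

**Proposition 4.3.** *Every $\rho$-balanced sequence is $\rho$-flat, and so is every sequence in situation* (II).

*Proof.* In Lemma 4.2, if $p$ is $\rho$-flat in $K$, then $x$ is $\rho$-flat in $E$. Indeed, if $\Phi$ vanishes on $W\subset K$, it vanishes on $V+W$, and $d(x,V+W)\le d(p,W)+|y|$.

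We prove the first assertion by induction on $\dim E$. If $|x|\lesssim\rho$ along a subsequence, the subspace $\{0\}$ will do. Otherwise we are in situation (I). There $s_1\asymp R\gg\zeta$, so $K$ is orthogonal to $e_1$, and the induction hypothesis applies to $p$ in $K$. The second assertion follows from the first and Lemma 4.2. □

*End of the proof of Theorem 2.2.* Suppose $(7/2,7/6)$ is not admissible. Lemma 3.1 gives a sequence which satisfies (3.1) with $\varepsilon=\rho^{3/2}R^{-7/6}$ and is not $\rho$-flat. If $R\rho^3$ is bounded away from zero along a subsequence, then $\varepsilon R=\rho^2(R\rho^3)^{-1/6}\lesssim\rho^2$ there, which contradicts Corollary 3.3. Otherwise we are in situation (II), which contradicts Proposition 4.3. □

## 5. Comparison with Hadamard Well-Posedness and with Other Degrees

In [4] the perturbed functions converge uniformly. For cubic inequalities, Theorem 2.2 identifies the power weight with which such convergence has to be measured.

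**Corollary 5.1.** *Let $f$ be a cubic, $P$ a polyhedron, and $r$ a level with $T(r)\ne\emptyset$.*

(a) *If $x_k\in P$ and $(1+|x_k|)(f(x_k)-r)^+\to0$, then $d(x_k,T(r))\to0$.*

(b) *Let $(f_w)$ be real functions on $P$, indexed by a topological space, with $f_{w_0}=f$ and*

$$\omega(w):=\sup_{x\in P}(1+|x|)\,|f_w(x)-f(x)|\to0\qquad\text{as } w\to w_0.$$

*Then $F(w)=\{x\in P:f_w(x)\le r\}$ is u.h.c. at $w_0$. More precisely, there is $C>0$ with $d(x,T(r))\le C\omega(w)^{1/4}$ for $w$ near $w_0$ and $x\in F(w)$.*

*For each $\beta\in[0,1)$, both assertions fail for some cubic on some $\mathbb R^n$ if $1+|x|$ is replaced by $(1+|x|)^\beta$.*

*Proof.* Both assertions follow from (1.1) with $(\alpha,\beta)=(4,1)$. In (b) it gives $\kappa\min(1,d(x,T(r)))^4\le\omega(w)$ on $F(w)$, and the minimum equals the distance once $\omega(w)<\kappa$.

For the last statement take Example 2.4 with $\eta<1-\beta$ and $r=0$. It contradicts the modified (a) directly. For (b) let $f_w=f-w(1+|x|)^{-\beta}$, with $w\ge0$ and $w_0=0$. For every $w>0$, the set $F(w)$ contains the points $\bar x$ with $\tau$ large. It therefore contains points arbitrarily far from $F(0)$. □

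We finish by observing that three is the only degree in which the weight is needed and yet can be chosen independently of the dimension.

**Remark 5.2.** In degree at most two, (2.1) holds with $(\alpha,\beta)=(2,0)$, in line with [16]. Otherwise Lemma 3.1 gives $f'(b)|_L=O(\rho)$. The map $u\mapsto f'(u)|_L$ is affine on the affine hull of $G$. Its zero set $W$ is therefore nonempty, and $d(b,W)\lesssim\rho$. The function $f$ is constant on $W$, and $f(b)$ differs from this constant by $O(\rho^2)$. So the constant is zero, contrary to Lemma 3.1(b).

**Example 5.3.** In degree four the classical device of repeated squaring (compare [12]) excludes every fixed $\beta$. For $n\ge2$ let

$$f=(x_0x_1-1)^2+\sum_{i=1}^{n-1}(x_{i+1}-x_i^2)^2+x_n^2(x_n-1)^2$$

on $\mathbb R^{n+1}$. The set $S$ consists of two points. At $x_0=\tau$, $x_i=\tau^{-2^{i-1}}$, with $\tau$ large, we have $\delta(x)=1$ and $f(x)\le\tau^{-2^n}$, while $|x|$ is of order $\tau$. Thus (2.1) requires $\beta\ge2^n$, whatever the value of $\alpha$.
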